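# A turnpike and an anomalous exponent for risk minimizing portfolios in Lévy markets

Claude

*Autonomous unpublished manuscript*

#### Abstract

We study the risk minimization game of Mataramvura and Øksendal for a large horizon $T$, in an arbitrage free, square integrable Lévy market with one stock and positive drift. The penalty is an asymptotically affine divergence, such as total variation or the Jensen-Shannon divergence. Excluding one borderline case, we prove that the minimal risk approaches its limit at the exact order $T^{-\delta/2}e^{-\kappa T}$, where $\kappa$ and $\delta$ are explicit and do not depend on the penalty. The exponent $\delta$ has the classical value $1$ if and only if the market is complete. Under a nonlattice condition we also show that the nearly optimal strategies of the two players, suitably scaled, converge at each fixed time to limits determined by the market alone. These results follow from a local limit theorem for the optimally controlled wealth. Under the same conditions, that theorem gives the exact asymptotics of the smallest probability of missing a growth target.

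Key words: convex measure of risk, jump diffusion market, turnpike, local limit theorem, sharp large deviations, shortfall probability, incomplete market.

Mathematics Subject Classification (2020): 91G10, 91G70, 93E20, 60G51, 60F10

## 1 Introduction

We consider the problem of minimizing a convex risk measure over a long horizon. In [19] risk minimization is formulated as a game. A trader chooses a portfolio, and the market chooses a scenario $Q$ subject to a penalty $E[\zeta_0(dQ/dP)]$. Examples 4.2 and 4.3 of that paper derive the HJBI equations of this game for a Black-Scholes market and for a pure jump market. The function $\zeta_0$ is left unspecified and the equations are not solved. We ask how much of the solution still depends on $\zeta_0$ when the horizon $T$ is large, and what trace the jumps leave in it.

For asymptotically affine penalties (Definition 5.1), and outside one borderline case, the market itself selects a relative risk aversion $1+p_*$. The distance from the minimal risk to its limit is then of the exact order

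$$
T^{-\delta/2}e^{-\kappa T},\qquad \delta=\frac{1}{1+p_*(1-R^2)} . \tag{1.1}
$$

Here $R$ is an explicit correlation coefficient, and $R=1$ exactly when the market is complete. Thus incompleteness changes the factor $T^{-1/2}$ familiar from sharp large deviations. Under a nonlattice condition, nearly optimal play begins as it would for a power utility investor with risk aversion $1+p_*$.

The paper is organized in the following way. Section 2 describes the market, states the problem (Problem 2.1) and discusses earlier work. In Section 3 we prove a local limit theorem for the minimal expected loss (Theorem 3.1). Section 4 applies it to the probability of missing a growth target. In Section 5 we return to the game and prove (1.1) and the turnpike property (Theorem 5.2).

## 2 The market model

The interest rate is zero, and the stock price satisfies $dS(t)=S(t^-)dX(t)$, where

$$
X(t)=\alpha t+\beta B(t)+\int_0^t\int_{\mathbb R}z\,\tilde N(ds,dz). \tag{2.1}
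$$

Here $B$ is a Brownian motion and $\tilde N$ is a compensated Poisson random measure, whose Lévy measure $\nu$ lives on $(-1,\infty)$. We use the augmented filtration $\{\mathcal F_t\}$ of $X$. Throughout the paper we assume that

$$
\alpha>0,\qquad \int z^2\nu(dz)<\infty,\qquad X\text{ is not a.s. nondecreasing}.
$$

Then the set $\mathcal M_T$ of equivalent local martingale measures on $\mathcal F_T$ is not empty (see e.g. [18]).

Let $\mathcal V(x)$ be the set of nonnegative wealth processes $V=x+\int\psi\,dX$. We use the superhedging theorem [11], which says that for an $\mathcal F_T$-measurable $\xi\ge0$,

$$
\xi\le V(T)\text{ for some }V\in\mathcal V(x)\quad\Longleftrightarrow\quad \sup_{Q\in\mathcal M_T}E_Q[\xi]\le x. \tag{2.2}
$$

A convex function $\zeta_0$ on $[0,\infty)$ defines a convex risk measure $\rho$ by

$$
-\rho(\xi)=\inf_{Q\ll P}\Big\{E_Q[\xi]+E\Big[\zeta_0\Big(\frac{dQ}{dP}\Big)\Big]\Big\}.
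$$

**Problem 2.1** Find the behaviour as $T\to\infty$ of

$$
\Phi_T(x):=\sup_{V\in\mathcal V(x)}\{-\rho(V(T))\},
$$

and of the nearly optimal portfolios and scenarios.

The answer will be expressed in terms of the Merton portfolios, which we now recall. Let $\bar\pi\in[1,\infty]$ be the supremum of all $\pi$ such that $1+\pi z\ge0$ for $\nu$-a.a. $z$. Let $V^{(\pi)}\in\mathcal V(1)$ keep the constant proportion $\pi\ge 0$ in the stock. For $p>0$ we have $E[V^{(\pi)}(t)^{-p}]=e^{t\lambda(p,\pi)}$, where

$$
\lambda(p,\pi)=-p\pi\alpha+\tfrac12p(p+1)\pi^2\beta^2+\int\{(1+\pi z)^{-p}-1+p\pi z\}\nu(dz).
$$

Moreover $\partial_\pi\lambda=-p\,m$, where

$$
m(p,\pi)=\alpha-(1+p)\pi\beta^2+\int z\{(1+\pi z)^{-1-p}-1\}\nu(dz).
$$

For $0<\pi<\bar\pi$ the function $m$ is smooth and strictly decreasing in both variables. We have $m(p,0)=\alpha$, and we define $m(p,\bar\pi)$ as a monotone limit. Put

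$$
p_c=\sup\{p>0;\ m(p,\bar\pi)\ge0\}\qquad(\sup\emptyset=0).
$$

If $\bar\pi=\infty$ then $p_c=0$, because $X$ is not nondecreasing. For $p>p_c$ let $\pi_p\in(0,\bar\pi)$ be the root of $m(p,\cdot)$. For $p\le p_c$ the solvency constraint binds, and we put $\pi_p=\bar\pi$. The value $p=p_c$ is the borderline case mentioned above. We write

$$
V_p=V^{(\pi_p)},\quad \Lambda(p)=\lambda(p,\pi_p),\quad b(p)=-\Lambda'(p),\quad Z_p(t)=e^{-\Lambda(p)t}V_p(t)^{-1-p}.
$$

Let $P_p$ be the probability measure with density $Z_p(t)V_p(t)$ on $\mathcal F_t$, and let $E_p$ denote its expectation.

With $\pi=\pi_p$, put

$$
h(z)=\log(1+\pi z),\qquad k(z)=\frac{\pi z}{1+\pi z},\qquad \mu(dz)=(1+\pi z)^{-p}\nu(dz).
$$

Define $\sigma^2=\pi^2\beta^2+\int h^2d\mu$ and

$$
R^2=\frac{\big(\pi^2\beta^2+\int hk\,d\mu\big)^2}{\sigma^2\big(\pi^2\beta^2+\int k^2d\mu\big)}\ \ \text{ if }p>p_c,\qquad R=0\ \ \text{ if }p<p_c. \tag{2.3}
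$$

The exponent which governs our results is

$$
D=D(p)=\frac{1+p}{1+p(1-R^2)}\in[1,1+p]. \tag{2.4}
$$

We call $p$ *nonlattice* unless $\beta=0$ and $h$ takes its values $\nu$-a.e. in $\ell\mathbb Z$ for some $\ell>0$.

**Lemma 2.2**

(i) $E_p[V(t)/V_p(t)]=E[Z_p(t)V(t)]\le x$ for all $V\in\mathcal V(x)$.

(ii) For $p\ne p_c$ the functions $\Lambda$ and $\sigma^2$ are smooth, and $\Lambda''=\sigma^2/D$. Under $P_p$,

$$
Y(t):=\log V_p(t)-b(p)t
$$

is a centered Lévy process with variance $\sigma^2t$. For $t\le1$ it has an exponential moment which is locally bounded in $p$.

(iii) $\Lambda$ is $C^1$ and strictly convex, and $b$ decreases from the Kelly growth rate $b_0=\sup_\pi E[\log V^{(\pi)}(1)]$ to $0$. The function $\Lambda(p)/(1+p)$ has a unique minimum point $p_*>0$, and

$$
\kappa:=-\frac{\Lambda(p_*)}{1+p_*}=b(p_*)>0. \tag{2.5}
$$

(iv) $R^2=1$ if and only if either $\nu=0$, or $\beta=0$ and $\nu$ is a single atom. These are the two cases in which the market is complete.

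*Proof.* (i) This is the usual verification for power utility, see [17] and [20]. By the Itô formula the drift rate of $Z_pV$ is $Z_p(t^-)(\psi(t)-\pi_pV(t^-))m(p,\pi_p)$. It is nonpositive, since $V\ge0$ forces $\psi\le\bar\pi V(\cdot^-)$ when $\bar\pi<\infty$. Hence the nonnegative process $Z_pV$ is a supermartingale.

(ii) Under $P_p$ the cumulant function of $\log V_p(1)$ is $u\mapsto\lambda(p-u,\pi_p)-\Lambda(p)$, and $\partial_p^2\lambda=\sigma^2$. If $p_c>0$, then $\lambda(\cdot,\bar\pi)$ is finite, hence smooth, on $(0,p_c+1)$. This settles the case $p<p_c$. For $p>p_c$ the implicit function theorem gives $\Lambda'=\partial_p\lambda$ and $\Lambda''=\sigma^2-(\partial_p\partial_\pi\lambda)^2/\partial_\pi^2\lambda$, where

$$
\partial_p\partial_\pi\lambda=\frac p\pi\Big(\pi^2\beta^2+\int hk\,d\mu\Big),\qquad 
\partial_\pi^2\lambda=\frac{p(1+p)}{\pi^2}\Big(\pi^2\beta^2+\int k^2d\mu\Big).
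$$

Thus $\Lambda''=\sigma^2(1-pR^2/(1+p))=\sigma^2/D$.

(iii) Put $q=p/(1+p)$. Suppose that $Z\ge0$ and $E[ZV(1)]\le1$ for all $V\in\mathcal V(1)$. The Hölder inequality gives $\log E[Z^q]\le\Lambda(p)/(1+p)$, with equality for $Z=Z_p(1)$. Hence the negative function $\Lambda(p)/(1+p)$ is convex in $q$, and so $\Lambda$ is convex in $p$. Taking for $Z$ a density from $\mathcal M_1$, we see that $\Lambda(p)/(1+p)\to0$ as $p\to0$ and as $p\to\infty$.

Strict convexity follows from (ii). At $p_c$ the convex function $\Lambda$ touches the smooth function $\lambda(\cdot,\bar\pi)$ from below, so it is differentiable there. Finally, $-\lambda(p,\pi)/p$ increases to $E[\log V^{(\pi)}(1)]$ as $p\downarrow0$. The assertions follow.

(iv) The ratio $h/k=h/(1-e^{-h})$ is strictly increasing in $h$, and it tends to $1$ as $h\to0$. Now use the equality case of the Cauchy-Schwarz inequality, and note that $p_c=0$ in the two cases named. $\square$

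The divergence minimizing martingale measures of a Lévy market are known for power penalties. See [9], [16], and also [7] on the special role of these penalties. Turnpike theorems such as [10] and [14] assume that the utility function behaves like a power for large wealth, and the limit inherits that power. In our setting the power comes from the market. That a large deviations criterion selects a risk aversion was observed in [23].

For the probability of missing or beating a growth target, logarithmic asymptotics are obtained in [15], [21] and [23]. See [13] for the related rates of asymptotic arbitrage. Exact formulas are available in complete markets [6], [12]. The number $\kappa$ is a Chernoff exponent [8], and exponents of this kind against an adaptive opponent are studied in [5]. I am not aware of earlier results which identify the power of $T$ in an incomplete Lévy market. Theorems 3.1 and 5.2 are the new results of this paper.

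Formula (2.4) has the form of the distortion power of [24], where a power transformation linearizes the HJB equation of a factor model exactly. We use that idea asymptotically, with the logarithm of the wealth in the role of the factor. It is combined with monotonicity and consistency in the manner of [3]. Nonclassical exponents also occur, for a different reason, when the variance of a martingale can be controlled at no cost [1].

## 3 A local limit theorem for the minimal expected loss

By a *loss function* we mean a nonincreasing $L:[0,\infty)\to[0,\infty]$ which is finite on $(0,\infty)$. It need not be convex. Put

$$
\mathcal U_tL(x)=\inf_{V\in\mathcal V(x)}E[L(V(t))].
$$

This is again a loss function. We will use two properties of $\mathcal U_t$.

The first is the dynamic programming principle:

$$
E[L(V(t+\tau))\mid\mathcal F_t]\ge\mathcal U_\tau L(V(t)),\qquad \mathcal U_{t+\tau}=\mathcal U_t\mathcal U_\tau . \tag{3.1}
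$$

To obtain the inequality, freeze the path up to time $t$ and test $V(t+\tau)$ against a countable $L^1$-dense set of densities from $\mathcal M_\tau$, applied to the later increments. By (2.2), for almost every frozen path $V(t+\tau)$ can be superhedged with the capital $V(t)$. For the converse, restart at time $t$ with a nearly optimal portfolio. To do so measurably, round $V(t)$ down to a countable dense set which contains $0$ and the discontinuities of $\mathcal U_\tau L$.

The second property comes from splitting the capital. Let $L\le\sum_jL_j$, where the $L_j$ are loss functions, and let $\eta_j>0$ with $\sum_j\eta_j=1$. Adding nearly optimal terminal wealths and using (2.2), we get

$$
\mathcal U_tL(x)\le\sum_j\mathcal U_tL_j(\eta_jx). \tag{3.2}
$$

The following is our first main result.

**Theorem 3.1 (A local limit theorem with exponent $D$)** Let $p>0$, $p\neq p_c$. Let $L$ be a loss function, not identically zero on $(0,\infty)$, such that for some $C,\eta>0$

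$$
L(x)\le C\min(x^{-p-\eta},x^{-p+\eta});\qquad x>0. \tag{3.3}
$$

With $\Lambda,b,\sigma,D$ evaluated at $p$, define $f_T$ by

$$
\mathcal U_TL(x)=T^{-D/2}e^{\Lambda T}x^{-p}f_T(\log x+bT).
$$

(i) There is a constant $C_0$ such that, for all large $T$, we have $f_T\le C_0$ on $\mathbb R$ and $f_T(s)\ge1/C_0$ for $|s|\le\sqrt T$.

(ii) If $p$ is nonlattice, there is a constant $K\in(0,\infty)$ such that

$$
\lim_{T\to\infty}\ \sup_{s\in\mathbb R}\Big|f_T(s)-K\exp\Big(-\frac{Ds^2}{2\sigma^2T}\Big)\Big|=0.
$$

*Proof.* We describe a loss function $x^{-p}v(\log x)$ by its *profile* $v$. Every profile satisfies

$$
v(s')\le e^{p(s'-s)}v(s)\qquad\text{for }s'\ge s. \tag{3.4}
$$

Define $\mathcal S_tv$ by requiring that $\mathcal U_t$ maps this loss function to $e^{\Lambda t}x^{-p}\mathcal S_tv(\log x+bt)$. With $\Xi=V(t)/V_p(t)$ this means that

$$
\mathcal S_tv(s)=\inf_{V\in\mathcal V(1)}E_p\big[\Xi^{-p}v(s+Y(t)+\log\Xi)\big]. \tag{3.5}
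$$

On $\{\Xi=0\}$ the integrand is interpreted through the value of the loss function at $0$. By Lemma 2.2 (i) we have $E_p[\Xi]\le1$.

The operators $\mathcal S_t$ form a semigroup. They are monotone and positively homogeneous, and they commute with translations. If $v\le\sum_jv_j$, then (3.2) reads

$$
\mathcal S_tv(s)\le\sum_j\eta_j^{-p}\,\mathcal S_tv_j(s+\log\eta_j). \tag{3.6}
$$

If $v_0$ is the profile of $L$, then $f_T=T^{D/2}\mathcal S_Tv_0$.

**(I) One time step.** We claim that there is an $\epsilon_0>0$ with the following property. If $g\in C^3(\mathbb R)$, $\epsilon\le\epsilon_0$ and $\|g^{(j)}\|_\infty\le\epsilon^j$ for $j=1,2,3$, then

$$
\log\mathcal S_\tau e^g=g+\frac\tau2\big(\sigma^2g''+\Lambda''(p)(g')^2\big)+O(\epsilon^3), \tag{3.7}
$$

uniformly on $\mathbb R$ and for $0\le\tau\le1$.

Fix $s$ and put $a=g'(s)$, $p'=p-a$ and $r(y)=g(s+y)-g(s)-ay$. Then

$$
|r'(y)|\le\min(\epsilon^2|y|,2\epsilon),\qquad |r(y)-\tfrac12g''(s)y^2|\le\epsilon^3|y|^3. \tag{3.8}
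$$

We change the measure to $P_{p'}$. With $H=\log V_{p'}(\tau)-b\tau$ and $\Xi=V(\tau)/V_{p'}(\tau)$ we get

$$
\mathcal S_\tau e^g(s)=e^{g(s)+\tau(\Lambda(p')-\Lambda(p)-ab)}J,\qquad J=\inf_VE_{p'}\big[\Xi^{-p'}e^{r(H+\log\Xi)}\big].
$$

Since $b=-\Lambda'(p)$, we have $\Lambda(p')-\Lambda(p)-ab=\frac12\Lambda''(p)a^2+O(\epsilon^3)$.

By Lemma 2.2 (ii), $E_{p'}[H^2]=\sigma^2\tau+O(\epsilon)$, and $H$ has a uniformly bounded exponential moment. By (3.8), both $E_{p'}[e^{r(H)}]$ and $1+E_{p'}[r(H)]$ are therefore equal to

$$
1+\tfrac12\sigma^2\tau g''(s)+O(\epsilon^3). \tag{3.9}
$$

The choice $V=V_{p'}$ shows that $J$ is at most (3.9).

For the lower bound we may assume $\Xi>0$, because this loss function is infinite at $0$. Put $u=\log\Xi$. Since $E_{p'}[\Xi]\le1$ and $e^y\ge1+y$,

$$
E_{p'}\big[e^{-p'u+r(H+u)}\big]\ge E_{p'}\big[1+r(H+u)+p'(e^u-1-u)\big].
$$

Now $e^u-1-u\ge\frac13\min(u^2,|u|)$. By (3.8), $|r(H+u)-r(H)|$ is at most $\epsilon^2(1+|H|)|u|$ when $|u|\le1$, and it is always at most $2\epsilon|u|$. For small $\epsilon_0$ it follows that

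$$
r(H+u)+p'(e^u-1-u)\ge r(H)-C\epsilon^4(1+H^2)\qquad\text{for all }u.
$$

Hence $J$ is also at least (3.9), and (3.7) is proved.

**(II) Slowly varying profiles.** Put $\Theta(y)=(1+y^2)^{-1-p}$. Let $\mathcal P$ be the class of $\phi\in C^4(\mathbb R)$ such that, for some $C$,

$$
C^{-1}\Theta\le\phi\le C\Theta,\qquad|\phi^{(j)}|\le C\phi\quad(j\le4).
$$

Let $G_t\phi(y)=E[\phi(y+\sigma\sqrt t\,W)]$, where $W$ is a standard normal variable. We claim that for $\phi\in\mathcal P$ and all large $n$,

$$
\mathcal S_t\big[\phi(\cdot/\sqrt n)^D\big](s)=e^{O(n^{-1/2})}\,\big(G_{t/n}\phi(s/\sqrt n)\big)^D, \tag{3.10}
$$

uniformly in $t\ge0$ and $s\in\mathbb R$.

We first show that

$$
|\partial_y^jG_t\phi|\le C(1+t)^{-2j/5}G_t\phi;\qquad j\le4. \tag{3.11}
$$

This is clear for $t\le1$. For $t\ge1$ we have

$$
\partial_y^jG_t\phi(y)=(\sigma\sqrt t)^{-j}E[\mathrm{He}_j(W)\phi(y+\sigma\sqrt t\,W)],
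$$

where $\mathrm{He}_j$ is the Hermite polynomial. The event $|W|\le t^{1/10}$ contributes at most $Ct^{j/10}G_t\phi(y)$ to the expectation. The ratio $\phi(y+u)/\phi(y)$ and its inverse are bounded by a polynomial in $|u|$. Hence the complementary event contributes at most $Ce^{-t^{1/5}/4}\phi(y)$, while $\phi(y)\le Ct^{1+p}G_t\phi(y)$. This gives (3.11).

Now put $g_t(s)=D\log G_{t/n}\phi(s/\sqrt n)$. Since $D\Lambda''(p)=\sigma^2$, the heat equation for $G_t\phi$ becomes

$$
\partial_tg_t=\tfrac12\big(\sigma^2g_t''+\Lambda''(p)(g_t')^2\big).
$$

By (3.11), $g_t$ satisfies the hypothesis of (I) with $\epsilon_t=Cn^{-1/2}(1+t/n)^{-2/5}$, and $|\partial_t^2g_t|\le C\epsilon_t^4$. Therefore

$$
\mathcal S_\tau e^{g_t}=e^{g_{t+\tau}+O(\epsilon_t^3)};\qquad0\le\tau\le1.
$$

We iterate this, using monotonicity and homogeneity. Since $\sum_{t=0}^\infty\epsilon_t^3=O(n^{-1/2})$, we obtain (3.10).

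Let $\mathfrak n$ be the centered normal density with variance $\sigma^2$. For $\phi\in\mathcal P$ and $t\to\infty$ we have

$$
\sqrt t\,G_t\phi(\sqrt t\,y)=\int\phi(u)\,\mathfrak n(y-u/\sqrt t)\,du\longrightarrow\mathfrak n(y)\int\phi \tag{3.12}
$$

uniformly in $y$. Splitting the integral at $|u|=\sqrt t|y|/2$ also shows that it is at most $C\Theta(y)$ for $t\ge1$.

**(III) Proof of (i).** Fix $n_0$ so large that (3.10) holds for $\phi=\Theta$, and put $\Theta_0=\Theta(\cdot/\sqrt{n_0})^D$. By (3.3) we have $v_0\le C\Theta_0$. Hence, for large $T$,

$$
f_T(s)\le C_1\Theta(s/\sqrt T)^D. \tag{3.13}
$$

Next, $v_0$ is bounded away from zero on some interval of length one. Since $D\ge1$, it follows that

$$
\Theta_0\le C\sum_{j\in\mathbb Z}(1+j^2)^{-1-p}v_0(\cdot-j).
$$

We apply (3.6) with $\eta_j$ proportional to $(1+j^2)^{-1}$ and get

$$
T^{D/2}\mathcal S_T\Theta_0(s)\le C\sum_j(1+j^2)^{-1}f_T(s-j+\log\eta_j).
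$$

By (3.10) and (3.12), the left side is bounded away from zero for $|s|\le2\sqrt T$. By (3.13), the tail of the sum is uniformly small. So there are $M,c_1>0$ such that every such $s$ lies within distance $M$ of a point where $f_T\ge c_1$. For $|s|\le\sqrt T$ we apply this at $s+M$. Then (3.4) gives $f_T(s)\ge c_1e^{-2pM}$.

**(IV) Equicontinuity.** From now on $p$ is nonlattice. Put

$$
\omega=\lim_{\theta\downarrow0}\ \limsup_{t\to\infty}\ \sup_{|s-s'|\le\theta\sqrt t}|f_t(s)-f_t(s')| .
$$

We claim that $\omega=0$. For a profile $v$ and numbers $A,M>0$ we have

$$
\mathcal S_\tau v(s)\le E_p[v(s+Y(\tau))], \tag{3.14}
$$

$$
\mathcal S_\tau v(s)\ge\frac{A}{(1+e^{-M})^{p}}\Big(P_p\big(\inf_{|u|\le M}v(s+Y(\tau)+u)\ge A\big)-2e^{-M}\Big)_+^{1+p}. \tag{3.15}
$$

For (3.14), take $\Xi=1$ in (3.5). For (3.15), replace $\Xi$ by $\Xi'=\Xi+e^{-M}$, which does not increase the integrand. Then use $P_p(\Xi'>e^M)\le2e^{-M}$ and the Hölder inequality

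$$
P_p(\Gamma)^{1+p}\le E_p[(\Xi')^{-p}\chi_\Gamma]\,E_p[\Xi']^p,
$$

valid for every event $\Gamma$.

The nonlattice condition means that $|E_p[e^{iuY(1)}]|<1$ for $u\neq0$. Stone's local limit theorem [22] then states that for each $\ell>0$, as $\tau\to\infty$ through the integers,

$$
\sqrt\tau\,P_p(Y(\tau)\in[y,y+\ell))=\ell\,\mathfrak n(y/\sqrt\tau)+o(1)
$$

uniformly in $y$. Together with the Chebyshev inequality, this implies that for $|s-s'|=o(\sqrt\tau)$,

$$
P_p(s+Y(\tau)\in\mathcal E)-P_p(s'+Y(\tau)\in\mathcal E)\to0, \tag{3.16}
$$

uniformly over all unions $\mathcal E$ of cells $[j\ell,(j+1)\ell)$.

Choose $t_n\to\infty$ and $s_n,s_n'$ with $|s_n-s_n'|=o(\sqrt{t_n})$ and $f_{t_n}(s_n)-f_{t_n}(s_n')\to\omega$. Choose integers $\tau_n$ and intervals $I_n$ centered at $s_n$ such that

$$
1+|s_n-s_n'|\ll\sqrt{\tau_n}\ll|I_n|\ll\sqrt{t_n}.
$$

Put $v_n=f_{t_n-\tau_n}$ and $A_n=\sup_{I_n}v_n$. Then $f_{t_n}=(1+o(1))\mathcal S_{\tau_n}v_n$. By the definition of $\omega$ we have $v_n\ge A_n-\omega-o(1)$ on $I_n$. So (3.14) and (3.15) give

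$$
f_{t_n}(s_n)\le A_n+o(1),\qquad f_{t_n}(s_n')\ge A_n-\omega-o(1).
$$

It follows that $f_{t_n}(s_n)=A_n+o(1)$. Using (3.14) again, we conclude that

$$
v_n(s_n+Y(\tau_n))-A_n\to0\quad\text{in }P_p\text{-probability}. \tag{3.17}
$$

Fix $\epsilon>0$ and take $\ell$ with $(e^{2p\ell}-1)C_0\le\epsilon$. Let $\mathcal E_n$ be the union of the cells which contain a point where $v_n<A_n-2\epsilon$. By (3.4) we have $v_n<A_n-\epsilon$ on all of $\mathcal E_n+\ell$. Hence (3.16) and (3.17) show that

$$
P_p(s_n'+j\ell+Y(\tau_n)\in\mathcal E_n)\to0\qquad\text{for each fixed }j\in\mathbb Z.
$$

So the probability in (3.15), with $v=v_n$, $s=s_n'$ and $A=A_n-2\epsilon$, tends to $1$ for each fixed $M$. Letting $M\to\infty$ and $\epsilon\to0$, we get $f_{t_n}(s_n')\ge A_n-o(1)$. Thus $\omega=0$.

**(V) Proof of (ii).** By (IV), (3.13) and the Arzelà-Ascoli argument, there is a sequence of times $n\to\infty$ along which $f_n(\sqrt n\,\cdot)$ converges uniformly to a continuous function $f\le C_1\Theta^D$. Put $K_0=\int f^{1/D}$.

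Given $\epsilon>0$, we can find $\phi,\tilde\phi\in\mathcal P$ with $|\int\phi-K_0|\le\epsilon$ and $\int\tilde\phi\le\epsilon$, such that for all large $n$ in the sequence

$$
f_n(\sqrt n\,y)\le\phi(y)^D\le f_n(\sqrt n\,y)+\tilde\phi(y)^D;\qquad y\in\mathbb R. \tag{3.18}
$$

Indeed, put $\bar\Theta=(2C_1)^{1/D}\Theta$. First choose $M$ large and a smooth positive $\tilde\phi\le\bar\Theta$ which equals $\bar\Theta$ for $|y|\ge M$ and has integral at most $\epsilon/2$. Then choose a smooth $\phi$ with $f^{1/D}<\phi\le\bar\Theta$ which equals $\bar\Theta$ for $|y|\ge M+1$ and is sufficiently close to $f^{1/D}$ on $[-M,M]$.

We have $f_T=(T/n)^{D/2}\mathcal S_{T-n}f_n$. Fix $n$ and let $T\to\infty$ through all real values. The first inequality in (3.18), with (3.10) and (3.12), gives

$$
f_T(\sqrt T\,y)\le e^{O(n^{-1/2})}\Big(\mathfrak n(y)\int\phi\Big)^D+o(1).
$$

For the second inequality we use (3.6) with weights $1-\theta$ and $\theta$. This gives

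$$
(1-\theta)^{-p}f_T(\sqrt T\,y)\ge e^{O(n^{-1/2})}\Big(\mathfrak n(y)\int\phi\Big)^D-2\theta^{-p}(\epsilon\,\mathfrak n(0))^D-o(1).
$$

Both estimates are uniform in $y$. Now let $n\to\infty$, then $\epsilon\to0$, and then $\theta\to0$. We find that $f_T(\sqrt T\,y)\to(K_0\mathfrak n(y))^D$ uniformly. By (i) we have $K_0>0$, and the proof is complete. $\square$

**Remark 3.2** The upper bound in step (I) uses only the portfolio $V_{p'}$. The upper bound in (i) is therefore attained by a trader who holds a Merton portfolio on each unit time interval, with $p$ replaced by $p-g'$, where $g$ is the function in step (II) for $\phi=\Theta$. She becomes more risk averse when she is ahead of schedule and less so when she is behind.

**Remark 3.3** We do not treat the value $p=p_c$, and we have no formula for $K$.

## 4 Examples

**Example 4.1** A trader with capital $1$ wants to reach $e^{bT}$ at time $T$, where $0<b<b_0$. By Lemma 2.2 (iii) we have $b=b(p)$ for a unique $p>0$. Put $I=p\Lambda'(p)-\Lambda(p)$, and apply Theorem 3.1 with $L=\chi_{[0,1)}$ and $x=e^{-bT}$. If $p\ne p_c$ and $p$ is nonlattice, we get

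$$
\inf_{V\in\mathcal V(1)}P\big(V(T)<e^{bT}\big)=(K+o(1))\,T^{-D/2}e^{-IT}. \tag{4.1}
$$

In the lattice case the same order of magnitude holds.

The constant proportion $\pi_p$ is optimal on the logarithmic scale. By the Bahadur-Rao theorem [2], its shortfall probability is of order $T^{-1/2}e^{-IT}$. If $p>p_c$ then $R^2>0$, so this portfolio misses the optimum by the unbounded factor $T^{(D-1)/2}$. If $p<p_c$ then $D=1$, and it is optimal up to a constant factor.

**Example 4.2** Let $\nu=0$ and $\theta=\alpha/|\beta|$. Then

$$
\Lambda(p)=-\frac{p\theta^2}{2(1+p)},\qquad b=\frac{\theta^2}{2(1+p)^2},\qquad D=1+p=\frac{\theta}{\sqrt{2b}}.
$$

Here the left side of (4.1) is known to be $\mathcal N(\mathcal N^{-1}(1-e^{-bT})-\theta\sqrt T)$, where $\mathcal N$ is the standard normal distribution function [6], [12]. Expanding this expression gives the factor $T^{-\theta/(2\sqrt{2b})}$, in agreement with (4.1).

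**Example 4.3** Fix $p>0$. Let $\beta=1$ and let $\nu$ be a single atom at $z\in(-1,0)$. Choose $\alpha$ so that $m(p,1)=0$, i.e. $\pi_p=1$. If $w$ is the mass of $\mu$, then

$$
R^2=\frac{(1+whk)^2}{(1+wh^2)(1+wk^2)},\qquad h=\log(1+z),\quad k=\frac z{1+z}.
$$

For fixed $z$ this tends to $1$ as $w\to0$. For $w=1+z\to0$ it tends to $0$. Hence every value of $D$ in $(1,1+p)$ occurs already in a Black-Scholes market with crashes of one size.

## 5 A turnpike theorem for the risk minimizing game

We now return to Problem 2.1. In this section $p=p_*$ and $q=p_*/(1+p_*)$, and all the quantities of Section 2 are evaluated at $p_*$.

**Definition 5.1** The penalty function $\zeta_0$ is called *asymptotically affine* if

$$
\zeta_0(y)=a_0+a_1y-F(y),
$$

where $F$ is concave, not identically zero, and satisfies $0\le F(y)\le C\min(y^{q-\eta},y^{q+\eta})$ for some $C,\eta>0$.

The following penalties are asymptotically affine in every market:

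$$
|y-1|,\qquad\frac{(y-1)^2}{y+1},\qquad y\log y-(1+y)\log\frac{1+y}2 .
$$

The relative entropy and the power penalties are not. Some restriction is needed, since a power penalty imposes its own exponent at every horizon.

**Theorem 5.2 (Minimal risk and turnpike)** Suppose that $p_*\ne p_c$ and that $\zeta_0$ is asymptotically affine. Let $\kappa$ be given by (2.5), and put

$$
\delta=\frac D{1+p_*}=\frac1{1+p_*(1-R^2)},\qquad \varepsilon_T=\sup_{Q\in\mathcal M_T}E\Big[F\Big(\frac{dQ}{dP}\Big)\Big].
$$

(i) For $x>\varepsilon_T$ we have $\Phi_T(x)=x+a_0+a_1-\varepsilon_T$. For large $T$, the quantity $T^{\delta/2}e^{\kappa T}\varepsilon_T$ stays between two positive constants. Moreover $\delta\le1$, with equality if and only if the market is complete.

Suppose in addition that $p_*$ is nonlattice, and fix $x>0$ and $t>0$. Then, as $T\to\infty$:

(ii) $T^{\delta/2}e^{\kappa T}\varepsilon_T$ converges.

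(iii) If $V^T\in\mathcal V(x)$ and $-\rho(V^T(T))\ge\Phi_T(x)-o(\varepsilon_T)$, then

$$
\frac{V^T(t)-x}{q\,\varepsilon_T}\longrightarrow V_{p_*}(t)-1\qquad\text{in probability}.
$$

(iv) If $Q^T\in\mathcal M_T$ has density process $Z^T$ and $E[F(Z^T(T))]\ge(1-o(1))\varepsilon_T$, then $Z^T(t)\to Z_{p_*}(t)$ in probability.

*Proof.* Put $L(v)=\sup_{y\ge0}\{F(y)-vy\}$. This function is infinite for $v<0$. On $[0,\infty)$ it is a convex loss function, not identically zero on $(0,\infty)$. It satisfies (3.3), because the transform of $y^{q'}$ is a multiple of $v^{-q'/(1-q')}$ for $0<q'<1$. We also have $F(y)=\inf_{v>0}\{vy+L(v)\}$.

**(I) Reduction to Theorem 3.1.** For $\xi\ge0$ we have the certainty equivalent formula of [4],

$$
-\rho(\xi)=a_0+a_1+\max_{c\in\mathbb R}\{c-E[L(\xi-c)]\}. \tag{5.1}
$$

The inequality $\ge$ is immediate. For the converse, note that

$$
y\mapsto\inf\{E[Z\xi-F(Z)];\ Z\ge0,\ E[Z]=y\}
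$$

is finite and convex on $(0,\infty)$. Take for $c$ a subgradient at $y=1$, and minimize $Z(\xi-c)-F(Z)$ pointwise.

Next we show that

$$
\varepsilon_T=\inf_{a\ge0}\{a+\mathcal U_TL(a)\}. \tag{5.2}
$$

The inequality $\le$ follows from $F(Z)\le ZV(T)+L(V(T))$. For the converse we use

$$
\min_{1/n\le v\le n}\{vy+L(v)\}\le F(y)+y/n+L(n)
$$

and apply the minimax theorem on the weakly compact convex set $\{1/n\le\xi\le n\}$ in $L^2$. This gives

$$
\varepsilon_T+\frac1n+L(n)\ge\min_{1/n\le\xi\le n}\Big\{\sup_{Q\in\mathcal M_T}E_Q[\xi]+E[L(\xi)]\Big\}.
$$

By (2.2) the right side is at least the infimum in (5.2). Since $L(n)\to0$, (5.2) follows.

Now let $V\in\mathcal V(x)$ and let $c$ attain the maximum in (5.1) for $\xi=V(T)$. Then $V(T)\ge c$. Since $V$ is a supermartingale under each $Q\in\mathcal M_T$, we get $V-c\in\mathcal V(a)$ with $a=x-c\ge0$. Conversely, if $a\le x$, then adding $x-a$ to an element of $\mathcal V(a)$ gives an element of $\mathcal V(x)$. When $x>\varepsilon_T$, only the values $a\le x$ matter in (5.2). This proves the formula for $\Phi_T(x)$.

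**(II) The value.** Put $\bar a_T=T^{-\delta/2}e^{-\kappa T}$. By (2.5),

$$
\bar a_T^{1+p}=T^{-D/2}e^{\Lambda T},\qquad\log\bar a_T+bT=O(\log T).
$$

Theorem 3.1 (i) therefore shows that $\mathcal U_TL(\bar a_T)/\bar a_T$ stays between two positive constants. Since $\mathcal U_TL$ is nonincreasing, (5.2) gives

$$
\min\{\bar a_T,\mathcal U_TL(\bar a_T)\}\le\varepsilon_T\le\bar a_T+\mathcal U_TL(\bar a_T).
$$

Together with Lemma 2.2 (iv), this completes the proof of (i).

In the nonlattice case put $a_T=(pK)^{1/(1+p)}\bar a_T$. For fixed $t\ge0$, Theorem 3.1 (ii) gives

$$
\frac{\mathcal U_{T-t}L(a_Tw)}{a_T}=(1+o(1))\frac{e^{-\Lambda t}}p\,w^{-p} \tag{5.3}
$$

locally uniformly in $w>0$. The inequality $\le$ in (5.3) holds uniformly in all $w>0$. The function $w+w^{-p}/p$ tends to infinity at $0$ and at $\infty$, and has its unique minimum $1/q$ at $w=1$. Taking $t=0$ and using monotonicity again, we get $\varepsilon_T=(1+o(1))a_T/q$. This proves (ii).

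**(III) The portfolio.** Let $c_T$ attain the maximum in (5.1) for $\xi=V^T(T)$. Write $V^T-c_T=a_TW^T$, where $W^T\in\mathcal V(w_T)$. By near optimality and (3.1),

$$
w_T+E\big[\mathcal U_{T-t}L(a_TW^T(t))\big]/a_T\le1/q+o(1).
$$

By (5.3) and monotonicity there are numbers $\eta_T\downarrow0$ such that

$$
\mathcal U_{T-t}L(a_Tw)/a_T\ge p^{-1}e^{-\Lambda t}(w+\eta_T)^{-p}-\eta_T\qquad\text{for all }w\ge0.
$$

With $\Xi_T=(W^T(t)+\eta_T)/V_p(t)$ we thus have

$$
w_T+E_p[\Xi_T^{-p}]/p\le1/q+o(1),\qquad E_p[\Xi_T]\le w_T+\eta_T.
$$

Hence $E_p[\Xi_T+\Xi_T^{-p}/p]\le1/q+o(1)$, which forces $\Xi_T\to1$ in probability. The Jensen inequality gives $w_T+(w_T+\eta_T)^{-p}/p\le1/q+o(1)$, so $w_T\to1$. Since $V^T(t)-x=a_T(W^T(t)-w_T)$, we obtain (iii).

**(IV) The scenario.** Starting a nearly optimal portfolio at time $t$ with the capital $a_Tw$, we see that

$$
E[F(Z^T(T))\mid\mathcal F_t]\le a_TwZ^T(t)+\mathcal U_{T-t}L(a_Tw).
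$$

We use the upper bound in (5.3) and minimize over rational $w>0$. This gives

$$
E[F(Z^T(T))]\le(1+o(1))\,\varepsilon_T\,e^{\kappa t}E[Z^T(t)^q].
$$

Now $e^{\kappa t}Z_p(t)^q=Z_p(t)V_p(t)$ is the density of $P_p$. So the ratio $\Xi_T=Z^T(t)/Z_p(t)$ satisfies

$$
E_p[\Xi_T^q]\ge1-o(1),\qquad E_p[\Xi_T]=E[Z^T(t)V_p(t)]\le1.
$$

The function $1+q(y-1)-y^q$ is convex and nonnegative, and it vanishes only at $y=1$. Its expectation at $\Xi_T$ tends to zero. Hence $\Xi_T\to1$ in probability, which proves (iv). $\square$

In words, the trader starts by keeping all but a small cushion $q\varepsilon_T$ in the bank, and invests the cushion with the Merton proportion $\pi_{p_*}$. If $p_*>p_c$, then $Z_{p_*}$ is the density process of a martingale measure. In the notation of [19] its Girsanov kernel is

$$
\theta_0=(1+p_*)\pi_{p_*}\beta,\qquad\theta_1(z)=1-(1+\pi_{p_*}z)^{-1-p_*}.
$$

In these limits the penalty affects only the size of the cushion.

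**Example 5.3** Take $F(y)=\min(1,y)$. Then $1-\varepsilon_T$ is the total variation distance

$$
d_T=\inf_{Q\in\mathcal M_T}\ \sup_{\Gamma\in\mathcal F_T}|Q(\Gamma)-P(\Gamma)|
$$

from $P$ to the set of martingale measures. In the Black-Scholes market of Example 4.2 we have $p_*=1$ and $1-d_T=2\mathcal N(-\theta\sqrt T/2)$. For $\theta=2$ this is of order $T^{-1/2}e^{-T/2}$.

Now consider a pure jump market as in [19, Example 4.3]. Let the stock price double at rate $2$ and halve at rate $\frac12$, and let $\alpha=\frac94$. A direct computation gives

$$
m(1,1)=0,\qquad\Lambda(1)=-1,\qquad\Lambda'(1)=-\tfrac12 .
$$

Hence $p_*=1$, $\pi_{p_*}=1$ and $\kappa=\frac12$. The measure $\mu$ has mass one at each of the two jumps. At these jumps $h=\log2,\,-\log 2$ and $k=\frac12,\,-1$, respectively. Therefore $R^2=\frac9{10}$ and $\delta=\frac{10}{11}$. By Theorem 5.2 (i) there is a constant $C$ such that, for large $T$,

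$$
C^{-1}T^{-5/11}e^{-T/2}\le1-d_T\le C\,T^{-5/11}e^{-T/2}.
$$

The two markets select the same risk aversion and have the same exponential rate. The power of $T$ shows that the second one is incomplete.
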